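\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Bandit Learning to Rank with Position-Based Click Models:\\
A Short Proof for GreedyRank and a Correction for UCBRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning to rank (ONL2R) with position-based clicks, a learner must
separate the appeal of an item from the visibility of its position. Zhou et al.\
(2023) proposed two policies for this problem, GreedyRank and UCBRank, and stated
anytime regret bounds of $\Oh(\sqrt t\ln t)$ and $\Oh(\sqrt{t\ln t})$ under both
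personalized and equal treatment of users. We revisit these guarantees and obtain
three results: i) We give a short proof for GreedyRank, based on one deterministic
comparison and one supermartingale, which improves the rate to $\Oh(\sqrt t)$ under
both treatments; ii) We show that the UCBRank guarantees are false as stated, since
the policy can have linear regret with two arms and two positions; and iii) We
recover the $\Oh(\sqrt{t\ln t})$ rate by adding the exploration step of GreedyRank
to UCBRank. The constants depend on the problem instance, and we show that for
GreedyRank they must.
\end{abstract}

\section{Introduction}

A recommender system that learns from clicks sees the combined effect of two
unknowns: whether the user looked at a position, and whether the user liked the
item placed there. The position-based click model expresses a click probability as
the product of these two factors. Zhou et al.~\cite{zhou} studied this model as a
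multi-armed bandit (MAB) with several user types. Their main result consists of
regret bounds for GreedyRank (their Theorems~1 and~3) and for UCBRank (their
Theorems~2 and~4).

The analysis faces two challenges. First, the estimators are nested ratios of
adaptively collected counts. Second, the counts are very unbalanced, because
exploitation concentrates on a few rankings. For GreedyRank, the argument
in~\cite{zhou} uses a concentration lemma for each estimator, a deviation bound
imported from~\cite{lagree}, McDiarmid's inequality, a separate estimate of the
initialization time, and six families of good events.

We replace all of this by one event: every empirical frequency is within a
\emph{fixed} tolerance of its mean. Relative errors pass through the estimators
however unbalanced the counts are. Since there are finitely many rankings, a small
enough tolerance makes the greedy choice exactly optimal. Our results are as
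follows:

\begin{itemize}
\item For the unmodified GreedyRank policy, we prove regret $2\sqrt t+\Oh(1)$ under
personalized treatment. Under equal treatment, we prove regret $\Oh(\sqrt t)$ for
any continuous utility and any optimization error that tends to zero. We also bound
the cost of errors that do not tend to zero. This recovers Theorems~1 and~3
of~\cite{zhou}, apart from an arbitrarily small increase of one coefficient in a
degenerate single-type case described after Theorem~\ref{thm:equal}.

\item We do not prove Theorems~2 and~4 of~\cite{zhou}, because they are false. We
give two instances such that UCBRank has linear regret on at least one of them.

\item We prove that UCBRank attains the claimed $\Oh(\sqrt{t\ln t})$ rate under both
treatments once it also explores as GreedyRank does.
\end{itemize}

\section{Related Work}

Our arguments draw on three lines of research.

\textbf{1) MAB-Based ONL2R:}
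Lagr\'ee et al.~\cite{lagree} analyzed the position-based model with known position
preferences. Komiyama et al.~\cite{komiyama} gave a lower bound and an
asymptotically optimal policy for unknown preferences. Both works consider a single
user type and policies different from those studied here. Our model, estimators and
policies are taken from~\cite{zhou}, which contains the only earlier analysis of
GreedyRank and UCBRank that we know. We use none of its lemmas.

\textbf{2) Forced Exploration:}
Interleaving greedy play with sparse forced sampling goes back to
Robbins~\cite{robbins}. The closest antecedent of our proof is the analysis of
$\varepsilon$-greedy by Auer et al.~\cite{auer}, which pays for exploration and then
bounds the probability of a wrong greedy choice. For ordinary bandits, Cowan and
Katehakis~\cite{cowan} studied general forcing schedules, and Li et al.~\cite{li}
obtained polynomial regret rates for polynomial schedules. We follow this known
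outline and use the classical exponential supermartingale method. What we add is
the reduction of the coupled ranking estimators to that outline. The counting step
in Theorem~\ref{thm:repair} is the usual one for upper-confidence-bound (UCB)
policies~\cite{auer}.

\textbf{3) Lower Bounds:}
Comparing two instances that agree on the action being played is a standard
device~\cite{lai,graves}, and lower bounds of this kind for unknown position
preferences appear in~\cite{komiyama}. Our counterexample applies the device to
UCBRank. The poor worst-case behavior of fixed exploration schedules is also well
known~\cite{slivkins}. Proposition~\ref{prop:gap} verifies it for the schedule used
by GreedyRank.

\section{System model and problem formulation}

\textbf{1) System Setup:}
There are $N$ user types, $M$ arms and $K\le M$ positions. Type $i$ has arrival rate
$\lambda_i>0$, position preferences $\rho_{i,k}>0$ and arm means
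$\mu_{i,j}\in(0,1]$, where $\sum_i\lambda_i=1$ and $\sum_k\rho_{i,k}=1$. The learner
knows none of these parameters. We call a triple $(i,j,k)$ a \emph{cell}. Positivity
is implicit in~\cite{zhou}, whose policies leave initialization only after a click
in every cell. A ranking $\sigma$ is a bijection from a set $\mathrm M_\sigma$ of $K$
arms to the positions.

\textbf{2) Agent-User Interaction Protocol:}
In round $t$, a type $I(t)$ is drawn from $\lambda$, independently of the past, and
revealed. The learner displays a ranking $\sigma_t$. A user of type $i$ examines one
position, drawn from $\rho_i$, and clicks the arm $j$ found there with probability
$\mu_{i,j}$. The learner sees only which arm, if any, was clicked. The probability
of a click is therefore
\[
u_i(\sigma)=\sum_{j\in\mathrm M_\sigma}\rho_{i,\sigma(j)}\,\mu_{i,j}\in(0,1].
\]

\textbf{3) Regret Modeling:}
The regret $R(t)$ is the total loss in rounds $1,\dots,t$.

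\emph{3-a) Personalized Treatment:} The loss in round $s$ is
$\max_\sigma u_{I(s)}(\sigma)-u_{I(s)}(\sigma_s)$.

\emph{3-b) Equal Treatment:} The ranking is chosen without using the current type.
For a utility $f:(0,\infty)\to\mathbb R$, let
$\Gamma(\sigma)=\sum_i\lambda_if(u_i(\sigma))$ and $\Gamma^*=\max_\sigma\Gamma(\sigma)$.
The loss in round $s$ is $\Gamma^*-\Gamma(\sigma_s)$.

In either setting, $D$ is the largest possible loss and $\Delta$ is the smallest
positive one. (If no loss is positive, there is nothing to prove.) Optimal rankings
need not be unique. Constants in $\Oh(\cdot)$ may depend on the instance and the
policy parameters, but not on $t$.

\section{Policy design and analysis}

Section~\ref{sec:prelim} treats the estimators, Section~\ref{sec:policies} the
policies, and Section~\ref{sec:regret} the regret. Every statement is proved in full
in the supplementary material.

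\subsection{Preliminaries}\label{sec:prelim}

\textbf{1) Notations and Terminologies:}
Let $T_{i,j,k}(t)$ count the displays of arm $j$ at position $k$ to type $i$ in the
first $t$ rounds, and let $S_{i,j,k}(t)$ count the resulting clicks. Let
$\hat\lambda_i(t)$ be the fraction of those rounds with type $i$. We drop $t$ when it
is clear. We write
\[
x\approx_\eta y\qquad\text{if}\qquad e^{-\eta}y<x<e^{\eta}y .
\]
For $\eta>0$, this relation is symmetric and forces $x,y>0$. It is preserved by sums,
and the subscripts add under products and quotients.

\textbf{2) Estimators:}
With $v_{i,j,k}=S_{i,j,k}/T_{i,j,k}$, the formulas of~\cite[Section~4.1]{zhou} read
\[
\hat\rho_{i,k}=\frac1M\sum_{j}\frac{v_{i,j,k}}{\sum_l v_{i,j,l}},\qquad
N_{i,j}=\sum_kT_{i,j,k}\,\hat\rho_{i,k},\qquad
\hat\mu_{i,j}=\frac{\sum_kS_{i,j,k}}{N_{i,j}} .
\]
Substituting $\hat\lambda,\hat\rho,\hat\mu$ for $\lambda,\rho,\mu$ defines $\hat u_i$,
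$\hat\Gamma$ and $\hat\Gamma^*$. The one property of these estimators that we need is
deterministic.

\begin{lemma}\label{lem:det}
Suppose that $S_{i,j,k}\approx_\eta\rho_{i,k}\mu_{i,j}T_{i,j,k}$ for every cell. Then
every cell has been clicked, and for all $i,j,k,\sigma$,
\[
\hat\rho_{i,k}\approx_{2\eta}\rho_{i,k},\qquad
\hat\mu_{i,j}\approx_{3\eta}\mu_{i,j},\qquad
\hat u_i(\sigma)\approx_{5\eta}u_i(\sigma).
\]
\end{lemma}

\subsection{MAB policies for personalized and equal treatments}\label{sec:policies}

Let $\tau_n$ be the ranking that puts arm $((n+k)\bmod M)+1$ at position $k$. Any $M$
consecutive terms of this sequence put every arm at every position once. Both
policies begin by playing $\tau_1,\tau_2,\dots$ until every cell has been clicked.
Afterwards, round $t$ uses the estimates from the first $t-1$ rounds.

\textbf{1) GreedyRank:}
Toss an independent coin with head probability $\varepsilon_t$, capped at $1$. On the
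$n$th head after initialization, play $\tau_n$. On tails, exploit as follows.
\begin{itemize}
\item \emph{Option 1 (personalized).} Sort the arms by $\hat\mu_{I(t),j}$ and the
positions by $\hat\rho_{I(t),k}$, both decreasingly, and match them in order. By the
rearrangement inequality, this maximizes $\hat u_{I(t)}$.
\item \emph{Option 2 (equal).} Play a $\delta_t$-approximate maximizer of $\hat\Gamma$.
\end{itemize}
Here $\delta_t\in[0,1]$ is a given sequence, and $\sigma$ is a $\delta$-approximate
maximizer of $U$ if $U(\sigma)\ge\max U-\delta\,|\max U|$. For nonnegative $U$, this is
the usual factor $1-\delta$.

\textbf{2) UCBRank:}
There is no coin. Given a sequence $a_t\ge0$, define the bonus
$b_{i,j}=a_t\ln t/N_{i,j}$. Option~1 is as above with $\hat\mu_{i,j}+b_{i,j}$ in place
of $\hat\mu_{i,j}$. Option~2 is as above with
$\hat\Gamma(\sigma)+\sum_i\sum_{j\in\mathrm M_\sigma}b_{i,j}$ in place of
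$\hat\Gamma(\sigma)$.

\subsection{Regret analysis}\label{sec:regret}

Fix $\eta>0$. Let $\G_t$ be the event that, after round $t$, the hypothesis of
Lemma~\ref{lem:det} holds and $|\hat\lambda_i-\lambda_i|<\eta$ for all $i$. Set
$\G_0=\emptyset$.

\begin{lemma}\label{lem:prob}
Suppose that a policy initializes and explores as GreedyRank does, with
$\varepsilon_t=ct^{-1/2}$ and $c\ge1$. Then, whatever it does on tails,
$\sum_{t\ge0}\Prb(\G_t^C)<\infty$ for every $\eta>0$.
\end{lemma}

Call round $s$ \emph{good} if $\G_{s-1}$ holds and the coin shows tails. On
$\G_{s-1}$ every cell has been clicked, so initialization is over. Every round costs
at most $D$, and $\sum_{s\le t}\varepsilon_s\le2c\sqrt t$. Hence
Lemma~\ref{lem:prob} gives
\begin{equation}\label{eq:split}
\E[R(t)]\le 2cD\sqrt t+\E[\text{total loss in good rounds }s\le t]+\Oh(1).
\end{equation}

\begin{theorem}[Personalized treatment with GreedyRank]\label{thm:pers}
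For $\varepsilon_t=t^{-1/2}$, GreedyRank Option~1 satisfies, for all $t$,
\[
\E[R(t)]\le2\sqrt t+\Oh(1).
\]
\end{theorem}
\begin{proof}[Proof Sketch of Theorem~\ref{thm:pers}]
For small $\eta$, Lemma~\ref{lem:det} puts every estimated value within $\Delta/2$ of
the truth. Good rounds then cost nothing in~\eqref{eq:split}.
\end{proof}

The bound in \cite[Theorem~1]{zhou} is $2N\sqrt t+\Oh(1)$ plus a positive
problem-dependent multiple of $\sqrt t\ln t$, so it follows from
Theorem~\ref{thm:pers}. For equal treatment, we need one condition on the utility.

\begin{assumption}[Continuity]\label{as:cont}
The function $f$ is continuous at each of the points $u_i(\sigma)$.
\end{assumption}

In~\cite{zhou}, $f$ is increasing and bi-Lipschitz with constant $L_f$. We read that
hypothesis as the proofs there use it, namely on an interval containing all
arguments at which $f$ is evaluated. It is then stronger than what we assume.

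\begin{theorem}[Equal treatment with GreedyRank]\label{thm:equal}
Let Assumption~\ref{as:cont} hold and fix $\kappa>|\Gamma^*|$. For
$\varepsilon_t=Nt^{-1/2}$, GreedyRank Option~2 satisfies, for all $t$,
\[
\E[R(t)]\le2ND\sqrt t+\kappa\sum_{s=1}^t\delta_s\one\{\kappa\delta_s>\Delta\}+\Oh(1),
\]
where the last term may depend on $\kappa$. In particular, if $\delta_t\to0$, then
$\E[R(t)]\le2ND\sqrt t+\Oh(1)$.
\end{theorem}
\begin{proof}[Proof Sketch of Theorem~\ref{thm:equal}]
By continuity, for small $\eta$ a suboptimal ranking can be chosen in a good round $s$
only if its loss is below $\kappa\delta_s$. We then apply~\eqref{eq:split}.
\end{proof}

For comparison, the bound in \cite[Theorem~3]{zhou} has the form
\[
2N\sqrt t+C'\sqrt t\ln t+Nf(1)\sum_{s\le t}\delta_s+\Oh(1),\qquad C'\ge8NL_f .
\]
Since $D\le L_f$, our first term is at most $C'\sqrt t\ln t$ for $t\ge2$. If
$\delta_t\to0$, which includes the case $\delta_t=\Oh(1/t)$ singled out there, no
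approximation term is needed. For general $\delta_t$, the charge $Nf(1)\delta_s$
presupposes a nonnegative utility. Then $0\le\Gamma^*\le f(1)$, and we may take
$\kappa=Nf(1)$ unless $N=1$ and some ranking is clicked with probability one. In that
remaining case, if also $\delta_t\not\to0$, we obtain every coefficient
$\kappa>f(1)$ but do not claim $f(1)$ itself. (For $N=1$, sorting solves the
maximization exactly.)

Our additive constants depend on $\Delta$. The constants of~\cite{zhou} are also
problem-dependent, but $\Delta$ does not appear explicitly in its GreedyRank bounds.
The next result shows that no bound of order $\sqrt t\ln t$ holds uniformly in
$\Delta$. It is not used in any other proof.

\begin{proposition}\label{prop:gap}
Let $N=K=1$, $M=2$, $f(x)=x$, $\delta_t=0$ and $\varepsilon_t=t^{-1/2}$. There is an
absolute constant $c_1>0$ such that, for every sufficiently large square $t$, some
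arm means in $[1/2,3/4]$ give GreedyRank regret $\E[R(t)]\ge c_1t^{3/4}$.
\end{proposition}

We turn to UCBRank. Theorems~2 and~4 of~\cite{zhou} assert regret
$\Oh(\sqrt{t\ln t})$ for $a_t\in(2/\min\mu_{i,j},\sqrt{t/\ln t}\,]$ when $L_f=1$. This
interval is empty for small $t$, so we impose the condition for large $t$ only.

\begin{theorem}[Linear regret of UCBRank]\label{thm:false}
Let $N=1$, $M=K=2$ and $f(x)=x$, and consider the instances
\[
\mathsf P:\ \rho=(\tfrac23,\tfrac13),\ \mu=(\tfrac45,\tfrac1{10});\qquad
\mathsf Q:\ \rho=(\tfrac13,\tfrac23),\ \mu=(\tfrac25,\tfrac15).
\]
Fix either option of UCBRank, with exact maximization, any tie-breaking rule, and any
sequence $a_t\ge0$ with $a_t\ln t=o(t)$. Then $\liminf_t\E[R(t)]/t>0$ on at least one
of $\mathsf P$ and $\mathsf Q$.
\end{theorem}
\begin{proof}[Proof Sketch of Theorem~\ref{thm:false}]
On $\mathsf Q$, Lemma~\ref{lem:det} forces the policy to settle on one ranking. The
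ranking that is optimal for $\mathsf Q$ is suboptimal for $\mathsf P$, and its feedback
has the same law in both.
\end{proof}

Both $a_t=21$ and $a_t=\sqrt{t/\ln t}$ eventually lie in the stated interval for both
instances, and neither instance has ties. Thus both assertions fail. The reason is
that the bonus shrinks when an arm is displayed at \emph{any} position, whereas
$\hat\rho$ needs samples of that arm at \emph{every} position. The coin of GreedyRank
supplies these samples.

\begin{theorem}[Both treatments with corrected UCBRank]\label{thm:repair}
Initialize and explore as in GreedyRank with $\varepsilon_t=t^{-1/2}$, and use the
UCBRank rule on tails. Suppose that $0\le a_t\le\sqrt{t/\ln t}$ for large $t$. For
Option~2, suppose also that Assumption~\ref{as:cont} holds and $\delta_t\to0$. Then
both options satisfy $\E[R(t)]=\Oh(\sqrt{t\ln t})$.
\end{theorem}
\begin{proof}[Proof Sketch of Theorem~\ref{thm:repair}]
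A mistake in a late good round requires a displayed arm with a large bonus. Such an
arm has been shown to some type only $\Oh(\sqrt{t\ln t})$ times.
\end{proof}

\section{Conclusion}

The regret guarantees of GreedyRank follow from two facts: its estimators preserve
relative accuracy, and its exploration leaves only finitely many inaccurate rounds in
expectation. The first fact also shows that UCBRank can settle on a wrong ranking,
and the two together prove the intended rate for a corrected policy. A natural next
question is whether the same reduction applies to cascade click models.

\newpage
\noindent{\bf\LARGE Supplementary Material}

\section{Proof of Lemma~\ref{lem:det}}
\begin{proof}
The hypothesis gives $S_{i,j,k}>0$ and $v_{i,j,k}\approx_\eta\rho_{i,k}\mu_{i,j}$.
Summing over positions gives $\sum_lv_{i,j,l}\approx_\eta\mu_{i,j}$. Dividing and
averaging over $j$ gives $\hat\rho_{i,k}\approx_{2\eta}\rho_{i,k}$. Consequently
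$S_{i,j,k}\approx_{3\eta}\mu_{i,j}T_{i,j,k}\hat\rho_{i,k}$. Summing over $k$ and
dividing by $N_{i,j}$ gives $\hat\mu_{i,j}\approx_{3\eta}\mu_{i,j}$. Multiplying the
two estimates and summing along $\sigma$ gives the last claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:prob}}
We use the Chernoff and Hoeffding bounds: a sum $X$ of $n$ independent Bernoulli
variables satisfies $\Prb(X\le\E X/2)\le e^{-\E X/8}$ and
$\Prb(|X-\E X|\ge\eta n)\le2e^{-2\eta^2n}$.

\begin{proof}
The probabilities $\Prb(|\hat\lambda_i(t)-\lambda_i|\ge\eta)\le2e^{-2\eta^2t}$ are
summable. Fix a cell $(i,j,k)$, write $S_t,T_t$ for its counts, and put
$p=\rho_{i,k}\mu_{i,j}$. By a union bound, it remains to show that
$\Prb(S_t\ge e^\eta pT_t)$ and $\Prb(S_t\le e^{-\eta}pT_t)$ are summable.

Toss the coin during initialization too, ignoring the result, and let $H_t$ count the
heads up to round $t$. Then $\E H_t\ge\sqrt t$. Call initialization and exploration
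rounds \emph{forced}, and let $F_t$ count the forced rounds up to $t$ that put arm $j$
at position $k$. At least $H_t$ rounds are forced, and they form at most two runs of
$\tau_1,\tau_2,\dots$. Hence $F_t\ge H_t/M-2$.

Let $q=e^{\pm\eta}p$. The function $\varphi(\theta)=e^{-\theta q}(1-p+pe^\theta)$ has
$\varphi(0)=1$ and $\varphi'(0)=p-q$. So we can fix $\theta$ with the sign of $q-p$
such that $\varphi(\theta)<1$. Put
\[
Z_t=e^{\theta(S_t-qT_t)},\qquad r=1-\lambda_i+\lambda_i\varphi(\theta)\in(0,1).
\]
For either sign, the event to be bounded is $\{Z_t\ge1\}$.

A display of the cell multiplies $Z$ by a factor of conditional mean
$\varphi(\theta)<1$, and any other round leaves $Z$ unchanged. Now condition on the
first $t-1$ rounds and the $t$th coin, which determine $F_t-F_{t-1}$. If this
increment is $1$, the cell is displayed with probability $\lambda_i$, so $Z_t/Z_{t-1}$
has mean $r$. Otherwise its mean is at most $1$. Thus $Z_tr^{-F_t}$ is a
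supermartingale starting at $1$. By Markov's inequality,
\[
\Prb(Z_t\ge1)\le\Prb\big(H_t\le\sqrt t/2\big)
+\Prb\big(Z_tr^{-F_t}\ge r^{\,2-\sqrt t/(2M)}\big)
\le e^{-\sqrt t/8}+r^{\sqrt t/(2M)-2},
\]
which is summable.
\end{proof}

\section{Proof of Theorem~\ref{thm:pers}}
\begin{proof}
Choose $\eta$ with $e^{5\eta}-1<\Delta/2$. In a good round, Lemma~\ref{lem:det} and
$u_i\le1$ give $|\hat u_i(\sigma)-u_i(\sigma)|<\Delta/2$ for all $i$ and $\sigma$. A
maximizer of $\hat u_i$ therefore has loss less than $\Delta$, hence zero.
Apply~\eqref{eq:split} with $c=1$ and $D\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equal}}
\begin{proof}
For each $\sigma$ with loss $g(\sigma)=\Gamma^*-\Gamma(\sigma)>0$, consider the
inequality
\begin{equation}\label{eq:strict}
g(\sigma)\,|\hat\Gamma^*|<\kappa\,\big(\hat\Gamma^*-\hat\Gamma(\sigma)\big).
\end{equation}
It holds at $(\hat\lambda,\hat u)=(\lambda,u)$ because $\kappa>|\Gamma^*|$, and both
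sides are continuous there. There are finitely many rankings. By
Lemma~\ref{lem:det}, we can therefore choose $\eta$ so that~\eqref{eq:strict} holds
for all such $\sigma$ in every good round.

If a good round $s$ has positive loss, then~\eqref{eq:strict} and the approximation
guarantee give $g(\sigma_s)|\hat\Gamma^*|<\kappa\delta_s|\hat\Gamma^*|$. Hence
$\Delta\le g(\sigma_s)<\kappa\delta_s$. Apply~\eqref{eq:split} with $c=N$.
\end{proof}

This completes the proof of the GreedyRank guarantees.

\section{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
Here $\hat\mu_{1,j}$ is the sample mean of arm $j$, and the two options coincide. Let
$t=m^2$. Draw the reward sequence of each arm in advance, at first under the law
$\Prb_0$ in which both means are $1/2$. Let $W_j(n)$ be the sum of the first $n$
rewards of arm $j$, minus $n/2$. Let $H_t$ count heads as before, so that
$\E H_t\le2m$.

By Chebyshev's and Markov's inequalities, the independent events
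$|W_1(m)|\le\sqrt m$, $|W_2(m)|\le\sqrt m$ and $H_t\le4m$ all hold with probability at
least $(3/4)^2/2>1/4$. We can thus name the arms $x,y$ so that, with probability at
least $1/8$, these events hold and $y$ reaches $m$ pulls before $x$ does. Call this
event $\mathcal E$. It depends only on the policy's own randomness and the first $m$
rewards of each arm.

Put $V_j(n)=W_j(m+n)-W_j(m)$. The following events are independent of each other and
of $\mathcal E$.
\begin{itemize}
\item $V_x(m)\le-16\sqrt m$. By the central limit theorem, its probability has a
positive limit.
\item $V_x(n)-V_x(m)\le2\sqrt m$ for $m\le n\le5m$. By Kolmogorov's maximal
inequality, its probability is at least $3/4$.
\item $V_y(n)\ge-\sqrt m-n/\sqrt m$ for all $n\ge0$. Its probability is at least
$1-e^{-8}$, by the maximal inequality for the nonnegative supermartingale
$\exp(-8V_y(n)/\sqrt m-8n/m)$.
\end{itemize}
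When all four events hold,
\[
\frac{W_y(n)}n\ge-\frac2{\sqrt m}\quad(n\ge m),\qquad
\frac{W_x(n)}n\le-\frac{13}{6\sqrt m}\quad(2m\le n\le6m).
\]
Once $x$ has $2m$ pulls, $y$ has at least $m$. Initialization is then over, since
$m/2-\sqrt m>0$. While the count of $x$ lies in $[2m,6m]$, its sample mean is the
smaller one, so it is pulled only on heads. There are at most $4m$ heads. Hence the
event $\mathcal A$ that $x$ has at most $6m$ pulls by round $t$ satisfies
$\Prb_0(\mathcal A)\ge c_0$ for an absolute $c_0>0$ and all large $m$.

Let $\Prb_1$ be the law with the mean of $x$ raised to $1/2+1/\sqrt m$. The event
$\mathcal A$ depends on the rewards of $x$ only through the first $6m$. For one such
reward, the likelihood ratio $d\Prb_0/d\Prb_1$ has second moment $(1-4/m)^{-1}$ under
$\Prb_1$. By Cauchy--Schwarz,
\[
\Prb_1(\mathcal A)\ge c_0^2(1-4/m)^{6m}\longrightarrow c_0^2e^{-24}.
\]
On $\mathcal A$, the regret in this instance is at least $(m^2-6m)/\sqrt m$, which is
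at least $t^{3/4}/2$ for $m\ge12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}
\begin{proof}
There are two rankings: $A$ puts arm $j$ at position $j$, and $B$ swaps the arms.
Their click probabilities are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & arms $1,2$ under $A$ & arms $1,2$ under $B$ & $u(A)$ & $u(B)$\\
\midrule
$\mathsf P$ & $8/15,\ 1/30$ & $4/15,\ 1/15$ & $17/30$ & $10/30$\\
$\mathsf Q$ & $2/15,\ 2/15$ & $4/15,\ 1/15$ & $8/30$ & $10/30$\\
\bottomrule
\end{tabular}
\end{center}
By Fatou's lemma, it suffices to find an instance on which, with positive probability,
the suboptimal ranking is played in all but finitely many rounds.

Run the policy on $\mathsf Q$, and consider the event that both rankings are played
infinitely often. Almost surely on this event, all four click frequencies converge to
their means, by the strong law of large numbers. Lemma~\ref{lem:det} then gives
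$\hat\rho\to\rho$ and $\hat\mu\to\mu$. Both arms are displayed in every round, so
$N_{1,j}(t)\ge t\min_k\hat\rho_{1,k}(t)$ and the bonuses tend to zero. Either option
then plays only $B$ from some round on, a contradiction. Thus the policy almost surely
settles on one ranking.

If it settles on $A$ with positive probability, we are done. Otherwise, since there
are countably many finite histories, there is one, $h$, such that on $\mathsf Q$ the
event ``$h$ occurs and only $B$ is played afterwards'' has positive probability. Each
of the three outcomes (a click on arm~1, a click on arm~2, no click) has positive
probability under both rankings in both instances. So $h$ also has positive
probability on $\mathsf P$. Given $h$, the probability of playing $B$ forever is the
same in both instances, because the feedback to $B$ has the same law. Hence on
$\mathsf P$ the policy settles on the suboptimal ranking $B$ with positive probability.
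\end{proof}

\section{Proof of Theorem~\ref{thm:repair}}
\begin{proof}
In round $s$, let $V=u_{I(s)}$, $\mathcal I=\{I(s)\}$ and $\delta_s=0$ for Option~1.
Let $V=\Gamma$ and $\mathcal I=\{1,\dots,N\}$ for Option~2. Write $\hat V$ for the
estimate of $V$ and $\hat V^*$ for its maximum. On tails, either option plays a
$\delta_s$-approximate maximizer of $\hat V+\beta$, where
\[
0\le\beta(\sigma)\le\sum_{i\in\mathcal I}\sum_{j\in\mathrm M_\sigma}b_{i,j}.
\]
Indeed, Option~1 has
$\beta(\sigma)=\sum_{j\in\mathrm M_\sigma}\hat\rho_{I(s),\sigma(j)}b_{I(s),j}$ with
$\hat\rho\le1$, and Option~2 attains the upper bound.

Let $\rho_{\min}=\min_{i,k}\rho_{i,k}$. By Lemma~\ref{lem:det} and continuity, choose
$\eta$ so that $|\hat V-V|\le\Delta/8$ and $\hat\rho_{i,k}\ge\rho_{\min}/2$ in good
rounds. Choose a deterministic $s_0$ such that every good round $s\ge s_0$ has
$\delta_s|\hat V^*|\le\Delta/4$ and $a_s\ln s\le\sqrt{s\ln s}$. Since
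$x-\delta_s|x|$ is nondecreasing in $x$, such a round satisfies
\[
\hat V(\sigma_s)+\beta(\sigma_s)\ge\hat V^*-\delta_s|\hat V^*|\ge\hat V^*-\Delta/4 .
\]
If its loss is positive, then $\hat V^*-\hat V(\sigma_s)\ge3\Delta/4$, so
$\beta(\sigma_s)\ge\Delta/2$. Thus $b_{i,j}\ge\Delta/(2NK)$ for some $i\in\mathcal I$
and $j\in\mathrm M_{\sigma_s}$. Put $n_{i,j}=\sum_kT_{i,j,k}$. As
$N_{i,j}\ge\rho_{\min}n_{i,j}/2$, for $s\le t$ we obtain
\[
n_{i,j}(s-1)\le L:=\frac{4NK\sqrt{t\ln t}}{\rho_{\min}\Delta}.
\]

Charge the round to this pair $(i,j)$. For a fixed pair, let
$X_s=\one\{j\in\mathrm M_{\sigma_s},\ n_{i,j}(s-1)\le L\}$. Every round with $X_s=1$
and $I(s)=i$ increases $n_{i,j}$, so $\sum_{s\le t}X_s\one\{I(s)=i\}\le L+1$. For
Option~1, this bounds the number of rounds charged to $(i,j)$. For Option~2, $X_s$ is
independent of $I(s)$, so $\E\sum_{s\le t}X_s\le(L+1)/\lambda_i$. In both
cases,~\eqref{eq:split} gives
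\[
\E[R(t)]\le2D\sqrt t+DM(L+1)\sum_i\frac1{\lambda_i}+\Oh(1)=\Oh(\sqrt{t\ln t}).
\qedhere
\]
\end{proof}

\end{document}
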